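\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}

\title{\LARGE \bf On weak stabilization of an ideal fluid on rectangular tori, the sphere, and the square by low-mode time-varying feedback laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}

\begin{abstract}
We study the two-dimensional Euler equations controlled by a force acting on finitely many eigenmodes of the Laplacian. Their linearization at rest has infinitely many modes that are neither controllable nor damped. Under a rank condition with iterated Lie brackets, we construct an explicit time-periodic feedback which makes the rest state Lyapunov stable in the enstrophy norm and drives the kinetic energy of every flow of finite enstrophy to zero. The vorticity converges weakly; its strong convergence is not claimed. Five modes suffice on the square torus and nine on the sphere. In these two cases the force may be arbitrarily weak, and only the forced modes and the kinetic energy are measured. With a stronger state feedback, we also treat all rectangular tori and the square with impermeable walls. The estimates extend to the Navier--Stokes equations uniformly in the viscosity. Finally, we show that in the inviscid case no control of finitely many modes yields exponential decay unless the initial vorticity is infinitely smooth.
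\end{abstract}

\section{INTRODUCTION}

An ideal fluid at rest is an extreme instance of a critical case in stability theory. Its linearized dynamics vanish identically, so finitely many actuators leave infinitely many neutral modes out of reach of any linear design. In vorticity form, the controlled equations are
\begin{equation}\label{sys}
\dot\omega=f_0(\omega)+\sum_{k=1}^m u_kf_k,\qquad f_0(\omega)=-v\cdot\nabla\omega+\nu\Delta\omega ,
\end{equation}
where $v$ is the velocity, $\omega={\rm curl}\,v$, and $f_1,\dots,f_m$ are eigenfunctions of the Laplacian. We allow $\nu\in[0,1]$, but our main interest is $\nu=0$.

The open-loop theory of~\eqref{sys} is well developed. Agrachev and Sarychev proved approximate controllability by a few modes, using large and rapidly oscillating forces~\cite{AS06,AS08}; see~\cite{Rod} for the rectangle. Less is known about feedback. Coron~\cite{Cor99} and Glass~\cite{Glass} stabilized the Euler equations by boundary controls that take values in an infinite-dimensional space. Stabilizers with finitely many actuators are available for viscous flows~\cite{BT,Opt}, where viscosity damps the high frequencies. The stabilizing effect of oscillating forces found in~\cite{CMTZ} also relies on dissipation in all modes. The Euler equations with only some modes damped were studied in~\cite{EHS}. Damping of finitely many modes cannot by itself stop the fluid, since each undamped eigenmode remains a steady solution.

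Zuyev and Grushkovskaya~\cite{ZG} proposed oscillating feedback laws for the local stabilization of finite-dimensional systems with drift, under a rank condition containing the brackets $[f_i,[f_j,f_0]]$. They applied these laws to Euler's equations of a rigid body, and pointed out that iterations of the same condition occur in fluid mechanics.

Our aim is to pass from the rigid body to the fluid itself, without a Galerkin truncation and for initial data of any size. This requires brackets of unbounded length. To the best of our knowledge, the results below are the first on feedback stabilization of an undamped ideal fluid by finitely many actuators. The stabilization is global and weak in the sense of Definition~\ref{def_stab}: the vorticity is stable in $L^2$, and the velocity tends to zero in $H^s$ for all $s<1$. Our examples use a multiple eigenvalue of the Laplacian, so general domains are not covered.

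The design combines three known ideas. The Lyapunov function is Arnold's combination of enstrophy and energy~\cite{Arn}, whose insensitivity to forcing of the lowest modes was used by Marchioro~\cite{Mar}. Damping feedback with a periodic excitation goes back to~\cite{JQ,Pom}, and weak stabilization by damping to~\cite{BS}. Irregular signals are used to separate Lie brackets in the theory of randomly forced equations~\cite{HM,HP,KNS}. Here such a signal stirs the lowest modes without changing the Lyapunov function. The stirring makes every other mode visible in a damped one, even when the vorticity is only square integrable.

Section~2 contains the control design, the stabilization theorems, and the obstruction to fast decay. In Section~3 we verify the rank condition for tori, the sphere, and the square.

\subsection{Notations, definitions, and auxiliary results}

The fluid occupies a flat torus (with zero mean velocity), the unit sphere, or the square $[0,\pi]^2$. In the first two cases, $H$ is the space of $L^2$ functions with zero mean. For the square, $H$ consists of the $L^2$ functions on $(\mathbb R/2\pi\mathbb Z)^2$ that are odd in each of the variables $y_1,y_2$. This encodes impermeable walls, with free slip if $\nu>0$.

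The inner product and norm of $H$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We put $G=(-\Delta)^{-1}$ and denote by $H^s$ the Sobolev scale with $\|\omega\|_s=\|G^{-s/2}\omega\|$. The velocity is $v=\nabla^\perp G\omega$, where $\nabla^\perp=(\partial_2,-\partial_1)$ in an oriented orthonormal frame. Thus $\|v\|=\|\omega\|_{-1}$. We write
$$
B(\omega)=v\cdot\nabla\omega={\rm curl\,div}(v\otimes v)
$$
and let $B(\omega,\omega')$ be the associated symmetric bilinear map.

\begin{lemma}\label{lem_B}
For smooth $\omega,\omega',\phi\in H$ and $0\le s\le1$,
\begin{gather}
\|B(\omega,\omega')\|_{-3/2}\le C\|\omega\|_{-1/4}\|\omega'\|_{-1/4},\label{B1}\\
|\langle B(\omega,\omega'),\phi\rangle|\le C\|\phi\|_5\|\omega\|_{s-1}\|\omega'\|_{-s-1},\label{B2}\\
\langle B(\omega),G\omega\rangle=0,\qquad \langle B(\omega),\omega\rangle=0.\label{B3}
\end{gather}
\end{lemma}
\begin{proof}
In dimension two, the product maps $H^{3/4}\times H^{3/4}$ to $H^{1/2}$, which gives~\eqref{B1}. Next,
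\begin{equation}\label{weak}
\langle B(\omega),\phi\rangle=-\int (v\otimes v):\nabla\nabla^\perp\phi .
\end{equation}
Since $H^5\subset C^3$ and multiplication by a $C^1$ tensor is bounded in $H^s$, this gives~\eqref{B2}. Identities~\eqref{B3} follow by integration by parts.
\end{proof}
We extend $B$ and the form in~\eqref{B2} by continuity. The first identity in~\eqref{B3} then holds for all $\omega\in H$.

\begin{definition}
A \emph{solution} of~\eqref{sys} with locally bounded controls is a function $\omega\in C([t_0,\infty);H)$, belonging also to $L^2_{loc}([t_0,\infty);H^1)$ if $\nu>0$, which satisfies~\eqref{sys} in $H^{-2}$ together with the enstrophy balance
\begin{equation}\label{ens}
\tfrac12\tfrac{d}{dt}\|\omega\|^2=-\nu\|\omega\|_1^2+\sum_{k=1}^m u_k\langle\omega,f_k\rangle .
\end{equation}
The viscous term is absent when $\nu=0$.
\end{definition}

For the feedback laws below, solutions exist for all $\omega(t_0)\in H$ by the usual Galerkin argument, because the feedback is continuous on $H^{-1}$ and the enstrophy is a priori bounded. For $\nu=0$, continuity in $H$ and~\eqref{ens} follow from the DiPerna--Lions theory~\cite{DL}, since $v$ is bounded in $H^1$ and $\omega$ in $L^2$. For bounded initial vorticity, Yudovich's argument~\cite{Yud} gives uniqueness. We do not need uniqueness, as our statements concern all solutions.

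\begin{definition}\label{def_stab}
A feedback law \emph{globally weakly stabilizes} system~\eqref{sys} if, for any $R>0$ and $\delta>0$, there are $C(R)$ and $T(R,\delta)$ such that, for all $\nu\in[0,1]$ and $t_0\in\mathbb R$, every closed-loop solution with $\|\omega(t_0)\|\le R$ has the following properties:
\begin{itemize}
\item[(a)] $\|\omega(t)\|\le C(R)\|\omega(t_0)\|$ for all $t\ge t_0$;
\item[(b)] $\|\omega(t)\|_{-s}\to0$ as $t\to\infty$ for each $s>0$; in particular, $\|v(t)\|\to0$;
\item[(c)] the set $\{t\ge t_0:\|v(t)\|>\delta\}$ has measure at most $T(R,\delta)$.
\end{itemize}
\end{definition}

For a period $\varepsilon>0$, we use the continuous $\varepsilon$-periodic signals
$$
d_k(t)=\frac1{50}\sum_{j=0}^\infty\kappa_{kj}^{-1/16}\cos\Big(\frac{2\pi\kappa_{kj}t}{\varepsilon}\Big),\qquad \kappa_{kj}=2^{k+mj},\quad k=1,\dots,m .
$$
The numbers $\kappa_{kj}$ are distinct powers of two, and $\sum_k|d_k(t)|\le\frac12$. The next result is a deterministic Norris-type lemma, cf.~\cite{HP}. It is proved in the Appendix.

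\begin{lemma}\label{lem_sep}
Let $I$ be a closed interval of length one, $\eta\ge0$, and let $g\in C^2(I;\mathbb C)$ satisfy
$$
\ddot g=\sum_{k=1}^m d_kp_k+r+q,
$$
where $\|p_k\|_{C^{0,1}(I)}\le1$, $\|r\|_{C^{0,1/8}(I)}\le1$, and $|g|,|q|\le\eta$ on $I$. Then $|p_k|\le C\eta^{1/48}$ on $I$ for all $k$, with $C$ depending only on $m$ and $\varepsilon$.
\end{lemma}

\section{Main results}

Let $f_1,\dots,f_m\in H$ be orthonormal, $-\Delta f_k=\lambda_kf_k$, and put $x_k=\langle\omega,f_k\rangle$. Fix an eigenvalue $\lambda$ of $-\Delta$ in $H$. Denote by $S_-$, $S_0$, $S_+$ the sets of indices with $\lambda_k<\lambda$, $\lambda_k=\lambda$, $\lambda_k>\lambda$, respectively. We assume that
$$
E={\rm span}\{f_k:k\in S_-\cup S_0\}
$$
contains all eigenfunctions with eigenvalues not exceeding $\lambda$. Let $W=E^\perp$, let $\Pi$ be the orthogonal projector onto $W$, and write
$$
\omega=a+w,\quad a\in E,\quad w\in W,\qquad K=\|w\|_{-1}^2=\|v\|^2-\sum_{k\in S_-\cup S_0}\frac{x_k^2}{\lambda_k}.
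$$
Regarding a smooth $\phi\in W$ as a constant vector field, we define
$$
L_k\phi=\Pi\big[f_k,[\phi,f_0]\big]=-2\Pi B(f_k,\phi).
$$
For a set of indices $S$, our rank condition is that
\begin{equation}\label{rank}
F={\rm span}\big\{L_{k_1}\cdots L_{k_j}f_i:\ j\ge0,\ k_1,\dots,k_j\in S,\ i\in S_+\big\}\ \text{ is dense in }W .
\end{equation}
We consider two cases:

1) condition~\eqref{rank} holds with $S=S_-\cup S_0$, and
$$
\langle B(\omega),f_k\rangle=0\quad\text{for all }\omega\in H,\ k\in S_-;\eqno{(A)}
$$

2) condition~\eqref{rank} holds with $S=S_0$.

Assumption~(A) is void if $\lambda$ is the least eigenvalue. The second case will be reduced to the first.

\subsection{Stabilization of system~\eqref{sys} under assumption~(A)}

In case 1), we take an arbitrary gain $\gamma>0$ and put
\begin{equation}\label{cont}
u_k^\varepsilon(t,\omega)=
\begin{cases}
\gamma\big(d_k(t)\tanh K-\tanh x_k\big),&k\in S,\\
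-\gamma\tanh x_k,&k\in S_+ .
\end{cases}
\end{equation}
These controls are smooth in the state, vanish at $\omega=0$, and satisfy $|u_k^\varepsilon|\le2\gamma$. They depend only on $t$, $x_1,\dots,x_m$, and the kinetic energy.

To explain this choice, introduce
$$
D={\rm Id}-\lambda G,\qquad V=\langle w,Dw\rangle .
$$
The operator $D$ is positive definite on $W$, so $V$ is equivalent to $\|w\|^2$. Since $Da$ is a combination of the $f_k$ with $k\in S_-$, identities~\eqref{B3} and assumption~(A) give $\langle B(a+w),Dw\rangle=0$ for all $a\in E$ and smooth $w\in W$. The terms of degree two and one in $a$ vanish separately. After polarization, this means that
\begin{equation}\label{skew}
B(E,E)\subset E,\qquad \langle L_k\psi,D\phi\rangle=-\langle\psi,DL_k\phi\rangle
\end{equation}
for $k\in S$ and smooth $\phi,\psi\in W$. Thus the oscillating terms in~\eqref{cont} move $w$ along the level sets of $V$, while the controls with $k\in S_+$ decrease $V$. In the rigid body example of~\cite{ZG}, a torque about the axis of largest or smallest inertia has the same property.

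\begin{theorem}\label{thm1}
Suppose that~(A) holds and that~\eqref{rank} holds with $S=S_-\cup S_0$. Then, for any $\gamma>0$ and $\varepsilon>0$, the feedback~\eqref{cont} globally weakly stabilizes system~\eqref{sys}. The constant in property~(a) does not depend on $R$.
\end{theorem}

\begin{proof}
Positive constants $c,C$ may depend on $R,\gamma,\varepsilon$ and the forced modes, but not on $\nu,t_0,\delta$, or the solution.

\emph{Step 1: stability and dissipation.}
By~\eqref{sys} and~\eqref{B1}, $\omega$ is continuously differentiable in $H^{-2}$. Hence every quadratic form whose symmetric bilinear form is continuous on $H\times H^{-2}$ can be differentiated along $\omega$ by the usual rule. This applies to $\|\omega\|_{-1}^2$, to $K$, and, by~\eqref{B2}, to $\langle B(\omega),\phi\rangle$.

Write $V=\|\omega\|^2-\lambda\|\omega\|_{-1}^2-\langle a,Da\rangle$ and use~\eqref{ens}, \eqref{B3}, and~(A). We obtain
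\begin{equation}\label{Vdot}
\dot V=-2\nu\big(\|w\|_1^2-\lambda\|w\|^2\big)-2\gamma\sum_{i\in S_+}\Big(1-\frac{\lambda}{\lambda_i}\Big)x_i\tanh x_i\le0 .
\end{equation}
Let $X=\max_{k\in S}|x_k|$. By~\eqref{ens},
$$
\tfrac{d}{dt}\|\omega\|^2\le2\gamma X\big(\tfrac12\tanh K-\tanh X\big).
$$
Since $\frac12\min(1,z)\le\tanh z\le\min(1,z)$ for $z\ge0$, the right-hand side can be positive only if $X<\min(1,K)$. In that case $X^2<K$, and
$$
\|\omega\|^2\le mK+\|w\|^2\le C_0V\le C_0\|\omega(t_0)\|^2
$$
with $C_0\ge1$ independent of $R$. So $\|\omega\|^2$ never exceeds $C_0\|\omega(t_0)\|^2$, which is~(a). As the $x_i$ are bounded, \eqref{Vdot} also gives
\begin{equation}\label{diss}
\int_{t_0}^\infty\Big(\nu K+\sum_{i\in S_+}x_i^2\Big)dt\le C .
\end{equation}

We now have $\|\omega\|+\|\dot\omega\|_{-2}\le C$. Therefore $x_k$, $K$, $\|v\|^2$, and $\langle B(\omega),f_k\rangle$ are Lipschitz in $t$ with constant $C$. By interpolation,
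\begin{equation}\label{hold}
\|\omega(t)-\omega(t')\|_{-1/4}\le C|t-t'|^{1/8}.
\end{equation}
For $i\in S_+$, the function $\dot x_i=-\langle B(\omega),f_i\rangle-\nu\lambda_ix_i-\gamma\tanh x_i$ is Lipschitz, and hence so is $\dot u_i$.

The inclusion in~\eqref{skew} and polarization of the first identity in~\eqref{B3} give $\langle B(\omega),Gw\rangle=-\langle B(w),Ga\rangle$. By~\eqref{B2} with $s=0$, its modulus is at most $CK$. Since $x_i^2\le\lambda_iK$ for $i\in S_+$, it follows that
\begin{equation}\label{Kdot}
|\dot K|\le C(K+\nu).
\end{equation}

\emph{Step 2: separation of the brackets.}
For a smooth $\phi\in W$, put $g_\phi(t)=\langle w(t),D\phi\rangle$, and extend this linearly to complex $\phi$. Then
$$
\dot g_\phi=-\langle B(\omega),D\phi\rangle+\nu\langle\omega,\Delta D\phi\rangle+\sum_{i\in S_+}u_i\langle f_i,D\phi\rangle .
$$
By~\eqref{skew}, $2\langle B(\omega,f_k),D\phi\rangle=g_{L_k\phi}$ for $k\in S$. A second differentiation therefore yields
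\begin{equation}\label{gdd}
\ddot g_\phi=\sum_{k\in S}d_kp_k+r+q,
\end{equation}
where
$$
\begin{aligned}
p_k&=-\gamma\, g_{L_k\phi}\tanh K,\\
r&=2\Big\langle B\Big(\omega,\,B(\omega)+\gamma\sum_{k=1}^mf_k\tanh x_k\Big),D\phi\Big\rangle+\sum_{i\in S_+}\dot u_i\langle f_i,D\phi\rangle,\\
q&=\nu\langle\dot\omega,\Delta D\phi\rangle-2\nu\langle B(\omega,\Delta\omega),D\phi\rangle .
\end{aligned}
$$
We have $\|p_k\|_{C^{0,1}}\le C\|L_k\phi\|_2\le C\|\phi\|_5$. By~\eqref{B1} and~\eqref{hold}, $B(\omega(t))$ is bounded and $\frac18$-H\"older in $H^{-3/2}$. So~\eqref{B2} with $s=\frac12$ gives $\|r\|_{C^{0,1/8}}\le C\|\phi\|_5$. Finally, \eqref{B2} with $s=1$ gives $|q|\le C\nu\|\phi\|_5$.

Fix an interval $I\subset[t_0,\infty)$ of length one and define the seminorm $|\phi|_I=\max_I|g_\phi|$. Dividing~\eqref{gdd} by $C(1+\|\phi\|_5)$ and applying Lemma~\ref{lem_sep}, we get
\begin{equation}\label{key}
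\big(\min_I\tanh K\big)\,|L_k\phi|_I\le C(1+\|\phi\|_5)\big(|\phi|_I+\nu\big)^{1/48},\qquad k\in S .
\end{equation}

\emph{Step 3: energy in $W$ forces dissipation.}
Let $\delta\in(0,1]$. We claim that there is $\eta_0(\delta)\in(0,1]$, independent of $I$, $\nu$, and the solution, such that
\begin{equation}\label{obs}
\max_IK\ge\delta^2\quad\Longrightarrow\quad \eta:=\nu+\max_{i\in S_+}\max_I|x_i|\ge\eta_0(\delta).
\end{equation}
Suppose that $K(t_*)\ge\delta^2$ with $t_*\in I$, and that $\eta\le1$. By~\eqref{Kdot}, $K+\nu\ge2c\delta^2$ on $I$. If $\nu\ge c\delta^2$, there is nothing to prove. Otherwise $\tanh K\ge c'\delta^2$ on $I$ for some constant $c'>0$.

Choose $N=C/\delta$ so large that the eigenvalues above $N^2$ contribute at most $\delta^2/2$ to $K(t_*)$. A fixed orthonormal eigenbasis of $W$ has at most $CN^2$ elements with eigenvalues up to $N^2$. One of them, say $e$, must then satisfy
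\begin{equation}\label{mode}
|e|_I\ge c\delta/N\ge c_1\delta^2,
\end{equation}
with a constant $c_1>0$.

On the other hand, $|f_i|_I\le\eta$ for $i\in S_+$. Induction with~\eqref{key} shows that every $\phi\in F$ satisfies $|\phi|_I\le C(\phi,\delta)\eta^{\theta(\phi)}$ for some $\theta(\phi)>0$. Also, $|\phi|_I\le C\|\phi\|$. By~\eqref{rank}, for each of the finitely many possible $e$ we can fix in advance a $\phi\in F$ with $C\|e-\phi\|\le c_1\delta^2/2$. Then~\eqref{mode} gives $C(\phi,\delta)\eta^{\theta(\phi)}\ge c_1\delta^2/2$, which proves~\eqref{obs}.

\emph{Step 4: convergence.}
The functions $x_i$ and $K$ are bounded and Lipschitz, so
$$
\int_Ix_i^2\,dt\ge c\max_I|x_i|^3,\qquad \int_IK\,dt\ge c\max_IK^2 .
$$
By~\eqref{obs}, each interval $[t_0+j,t_0+j+1]$ on which $K$ reaches $\delta^2$ contributes at least $c\delta^4\eta_0^3$ to~\eqref{diss}. Hence the set $J=\{t\ge t_0:K(t)>\delta^2\}$ has measure $|J|\le C\delta^{-4}\eta_0^{-3}$.

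It remains to estimate $a$. Since $\langle B(a),a\rangle=0$, estimate~\eqref{B2} gives $|\langle B(\omega),a\rangle|\le C\|a\|\sqrt K$. Together with~\eqref{cont}, this implies
$$
\tfrac{d}{dt}\|a\|^2\le-c\|a\|^2+CK\le-c\|a\|^2+C\delta^2+C{\bf 1}_J .
$$
Consequently $\|a(t)\|^2\le C\delta^2+\beta(t)$, where $\beta\ge0$ and $\int_{t_0}^\infty\beta\,dt\le C(1+|J|)$. By Chebyshev's inequality,
\begin{equation}\label{time}
\big|\{t\ge t_0:\|v(t)\|>C\delta\}\big|\le C\delta^{-6}\eta_0(\delta)^{-3}.
\end{equation}
This proves~(c). A nonnegative Lipschitz function whose positive superlevel sets all have finite measure tends to zero, so $\|v(t)\|\to0$. Interpolation with~(a) gives~(b).
\end{proof}

\begin{remark}
The measurement of the kinetic energy cannot simply be omitted. For $\nu=0$, every eigenfunction is a steady solution. A feedback that depends only on $t$ and finitely many coefficients $x_k$, and vanishes with them, leaves all higher eigenfunctions unchanged.
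\end{remark}

\subsection{Stabilization of system~\eqref{sys} without assumption~(A)}

In case 2), the modes below $\lambda$ may exchange energy with the others, and~\eqref{Vdot} fails. We therefore bring these modes to zero in finite time and hold them there, which requires no work. We keep~\eqref{cont} for $k\in S_0\cup S_+$, with $S=S_0$, and put
\begin{equation}\label{clamp}
u_k(\omega)=\langle B(\omega),f_k\rangle-\gamma x_k^{1/3},\qquad k\in S_- .
\end{equation}
These controls are not uniformly small, and they require the quadratic functionals~\eqref{weak} to be measured.

\begin{theorem}\label{thm2}
Suppose that~\eqref{rank} holds with $S=S_0$. Then, for any $\gamma>0$ and $\varepsilon>0$, the feedback~\eqref{cont}, \eqref{clamp} globally weakly stabilizes system~\eqref{sys}.
\end{theorem}

\begin{proof}
For $k\in S_-$, we have $\dot x_k=-\nu\lambda_kx_k-\gamma x_k^{1/3}$. Thus $|x_k|\le R$, and $x_k=0$ for $t\ge t_1=t_0+3R^{2/3}/(2\gamma)$. From~\eqref{ens}, \eqref{B2}, and $\tanh K\le\sqrt K$ we obtain $\frac{d}{dt}\|\omega\|^2\le C(1+R)\|\omega\|^2$. This gives~(a) on $[t_0,t_1]$.

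For $t\ge t_1$, the solution lies in the orthogonal complement $\tilde H$ of $\{f_k:k\in S_-\}$. There it solves~\eqref{sys} with the controls~\eqref{cont} only, and with $B$ replaced by its orthogonal projection $\tilde B$ onto $\tilde H$. The balance~\eqref{ens} holds for this system, because the omitted terms contain the factors $x_k=0$. Lemma~\ref{lem_B} holds for $\tilde B$ on $\tilde H$, and the operators $L_k$, $k\in S_0$, are unchanged. Assumption~(A) is void, since $\lambda$ is the least eigenvalue in $\tilde H$. The proof of Theorem~\ref{thm1} uses no other property of $B$, so it applies from time $t_1$ on.
\end{proof}

\subsection{An obstruction to exponential decay}

The rigid body can be stabilized exponentially, see~\cite{ZG} and the references there. For the fluid this is impossible with finitely many modes, even by open-loop controls and for data that are small in any given Sobolev space.

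\begin{proposition}\label{prop_slow}
Let $\nu=0$, and let $\omega$ be a solution of~\eqref{sys} on $[0,\infty)$ with arbitrary locally bounded controls. Suppose that $\|v(t)\|\le\sigma(t)$, where $\sigma$ is positive, continuous, nonincreasing, and integrable on $[0,\infty)$. Then $\omega(0)\in C^\infty$.
\end{proposition}

\begin{proof}
Let $P$ be the orthogonal projector onto ${\rm span}\{f_1,\dots,f_m\}$ and $b=P\omega$. Every Sobolev norm of $b(t)$ is $O(\sigma(t))$. Fix an integer $s\ge3$. For large $n$, solve backward in time the problem
$$
\dot z=-({\rm Id}-P)B(b+z),\qquad z(n)=0 .
$$
The standard $H^s$ energy estimate for the Euler equations~\cite[Ch.~17]{Tay} gives local existence, continuation while $\|z\|_s$ is bounded, and
$$
\big|\tfrac{d}{dt}\|z\|_s\big|\le C_s(\sigma+\|z\|_s)^2 .
$$
Choose $\tau$ with $8C_s\int_\tau^\infty\sigma\,dt\le1$. If $t\ge\tau$ and $\|z\|_s\le\sigma$ on $[t,n]$, then $\|z(t)\|_s\le4C_s\int_t^n\sigma^2\le\sigma(t)/2$. By continuity, $z$ exists on $[\tau,n]$ and satisfies $\|z\|_s\le\sigma$ there.

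The difference $\xi=\omega-b-z$ satisfies $P\xi=0$. Polarization of the first identity in~\eqref{B3}, followed by~\eqref{B2}, gives
\begin{equation}\label{ws}
\big|\tfrac{d}{dt}\|\xi\|_{-1}^2\big|=2\big|\langle B(\xi),G(b+z)\rangle\big|\le C\|b+z\|_3\|\xi\|_{-1}^2 .
\end{equation}
Since $\|b+z\|_3\le C\sigma$, we get $\|\xi(\tau)\|_{-1}\le C\|\xi(n)\|_{-1}\le C\sigma(n)\to0$ as $n\to\infty$. Thus $\omega(\tau)$ is the limit in $H^{-1}$ of a sequence bounded in $H^s$, and so $\omega(\tau)\in H^s$.

The two-dimensional Euler equations with a spatially smooth force are globally well posed in $H^s$ in both time directions~\cite[Ch.~17]{Tay}. By the same computation as in~\eqref{ws}, the $H^s$ solution through $\omega(\tau)$ coincides with $\omega$ on $[0,\tau]$. Hence $\omega(0)\in H^s$ for every $s$.
\end{proof}

\begin{remark}
Property~(c) bounds the total time spent above a given energy level. It is not a pointwise decay rate, because the energy need not be monotone. We do not know whether the enstrophy tends to zero for $\nu=0$; a part of it may escape to small scales.
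\end{remark}

\section{EXAMPLES}

We complexify $F$ and use complex linear combinations of the operators $L_k$. If $e$ and $\phi$ are eigenfunctions with eigenvalues $\mu$ and $\mu'$, then
\begin{equation}\label{eig}
2B(e,\phi)=\Big(\frac1\mu-\frac1{\mu'}\Big)\nabla^\perp e\cdot\nabla\phi .
\end{equation}

\subsection{Stabilization of flows on a torus}

Let $e_n=e^{in\cdot y}$, where $n$ runs over the lattice of wave vectors, and let $l\wedge n=l_1n_2-l_2n_1$. Formula~\eqref{eig} becomes
\begin{equation}\label{shift}
2B(e_l,e_n)=(l\wedge n)\big(|l|^{-2}-|n|^{-2}\big)e_{n+l}.
\end{equation}
Call a step $n\to n+l$ \emph{admissible} if $|l|^2=\lambda$ and $l\wedge n\ne0$. The reverse step is then admissible too. If both ends of such a step lie outside the disc $|n|^2\le\lambda$, then $e_n\in F$ implies $e_{n+l}\in F$.

\begin{proposition}\label{prop_torus}
On $(\mathbb R/2\pi\mathbb Z)^2$, let $\lambda=1$ and let $f_1,\dots,f_5$ be the normalized functions
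$$
\cos y_1,\quad\sin y_1,\quad\cos y_2,\quad\sin y_2,\quad\cos(y_1+y_2).
$$
Then, for any $\gamma,\varepsilon>0$, the feedback~\eqref{cont} globally weakly stabilizes system~\eqref{sys}. For $\delta\le1$, one can take $T(R,\delta)=\exp\exp(C/\delta)$ with $C=C(R,\gamma,\varepsilon)$.
\end{proposition}

\begin{proof}
Here $S_-=\emptyset$. Apply~\eqref{shift} with $l=(-1,0)$ to $f_5$. The term $e_{(1,1)}$ is sent to $E$ and removed by $\Pi$, while $e_{(-1,-1)}$ is sent to a nonzero multiple of $e_{(-2,-1)}$. So $e_{(-2,-1)}\in F$.

All unit steps within an open quadrant are admissible. Each point $n$ of a coordinate axis with $|n|\ge2$ is joined by admissible steps to both adjacent quadrants. Hence every $n$ with $1<|n|\le N$ is reached from $(-2,-1)$ in at most $CN$ admissible steps within the region $1<|n|\le CN$. This proves~\eqref{rank}, and Theorem~\ref{thm1} applies.

To estimate $\eta_0$ in Step~3, take $N=C/\delta$. Let $\phi_0=f_5$, let $\phi_1,\phi_2,\dots$ be the exponentials along such a path, and put $z_j=|\phi_j|_I+\nu$. The nonzero coefficients in~\eqref{shift} have modulus at least $\frac12$. So~\eqref{key} gives
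$$
z_0\le\eta,\qquad z_{j+1}\le C\delta^{-7}z_j^{1/48},\qquad\text{whence}\quad z_j\le C\delta^{-14}\eta^{48^{-j}} .
$$
By~\eqref{mode}, $z_j\ge c\delta^2$ for some path and some $j\le C/\delta$. We may therefore take $\eta_0(\delta)=\exp(-e^{C/\delta})$, and the bound on $T$ follows from~\eqref{time}.
\end{proof}

\begin{proposition}
Suppose that a flat torus has two non-parallel wave vectors $l,l'$ of equal length, as every rectangular torus does. Let $\lambda=|l|^2$, and let all modes with eigenvalues up to $4\lambda$ be forced. Then the feedback~\eqref{cont}, \eqref{clamp} globally weakly stabilizes system~\eqref{sys}.
\end{proposition}

\begin{proof}
Let $|n|>2\sqrt\lambda$, and write $n=\alpha l+\alpha'l'$ with real $\alpha,\alpha'$. The steps $\pm l$ are admissible if $\alpha'\ne0$, and the steps $\pm l'$ are admissible if $\alpha\ne0$. After at most one step both coordinates are nonzero. We can then reduce $|\alpha|$, and afterwards $|\alpha'|$, to $(0,1]$. This path enters the disc of radius $2\sqrt\lambda$. Since the steps have length $\sqrt\lambda$, its first point in that disc has length greater than $\sqrt\lambda$, so the corresponding mode belongs to $F$. Reversing the path gives $e_n\in F$, and Theorem~\ref{thm2} applies.
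\end{proof}

\subsection{Stabilization of flows on the sphere}

\begin{proposition}
On the unit sphere, let $\lambda=6$. Let $f_1,\dots,f_8$ be an orthonormal basis of the spherical harmonics of degrees one and two, and let $f_9$ be any normalized harmonic of degree three. Then, for any $\gamma,\varepsilon>0$, the feedback~\eqref{cont} globally weakly stabilizes system~\eqref{sys}.
\end{proposition}

\begin{proof}
If $f_k$ has degree one, then $\nabla^\perp f_k$ is a Killing field, and~\eqref{weak} gives~(A). By~\eqref{eig}, the corresponding operators $L_k$ act on the space $Y_j$ of harmonics of degree $j\ge3$ as nonzero multiples of the infinitesimal rotations. Since $Y_j$ is irreducible, $F\cap Y_j\ne\{0\}$ implies $Y_j\subset F$. In particular, $Y_3\subset F$.

Let $\zeta=y_1+iy_2$. Then $\zeta y_3\in Y_2$, $\zeta^j\in Y_j$, and $\nabla^\perp(\zeta y_3)\cdot\nabla\zeta^j=\pm ij\zeta^{j+1}$. So $Y_j\subset F$ implies $Y_{j+1}\subset F$, and Theorem~\ref{thm1} applies.
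\end{proof}

\subsection{Stabilization of flows in a square container}

The eigenfunctions are now $s_n=\sin n_1y_1\sin n_2y_2$ with $n_1,n_2\ge1$. We use the same notation for arbitrary integer indices and call $|n_1|+|n_2|$ the \emph{level} of $s_n$.

\begin{proposition}
In the square $[0,\pi]^2$, let $\lambda=5$ and let the fifteen modes of level at most six be forced. Then the feedback~\eqref{cont}, \eqref{clamp} globally weakly stabilizes system~\eqref{sys}.
\end{proposition}

\begin{proof}
The eigenvalue $\lambda$ corresponds to $l=(1,2)$ and $l=(2,1)$, and $W$ is spanned by the modes of level at least four. With $s_{\pm\pm}=s_{(n_1\pm l_1,\,n_2\pm l_2)}$, a direct computation gives
\begin{equation}\label{box}
-4\nabla^\perp s_l\cdot\nabla s_n=(l_1n_2-l_2n_1)(s_{++}-s_{--})+(l_1n_2+l_2n_1)(s_{-+}-s_{+-}).
\end{equation}
By~\eqref{eig}, this function lies in $E+F$ whenever $s_n\in F$.

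Suppose that $E+F$ contains all modes of level less than $N\ge7$, and let $i+j=N$. By symmetry, we may assume $i\le j$.

Let first $i\ge2$. If $j\ne2i$, take $l=(1,2)$. Otherwise $i\ge3$, and we take $l=(2,1)$. In both cases $n=(i,j)-l$ has positive entries and level $N-3\ge4$. The coefficient of $s_{++}=s_{(i,j)}$ in~\eqref{box} is $j-2i$ or $2j-i$, respectively, and is not zero. The other three terms have lower level. So $s_{(i,j)}\in F$.

Now let $i=1$ and $j=N-1\ge6$. Apply~\eqref{box} with $l=(1,2)$, $n=(2,j-2)$, and with $l=(2,1)$, $n=(1,j-1)$. Up to modes already obtained, including $s_{(3,j-2)}$, we get
$$
(j-6)s_{(3,j)}+(j+2)s_{(1,j)}\in F,\qquad (2j-3)s_{(3,j)}-(2j-1)s_{(1,j)}\in F .
$$
The determinant of these coefficients is negative, so $s_{(1,j)}\in F$. By induction, \eqref{rank} holds with $S=S_0$, and Theorem~\ref{thm2} applies.
\end{proof}

\section*{APPENDIX}

We prove Lemma~\ref{lem_sep}. It suffices to consider $0<\eta\le1$. Fix $k$ and $t_*\in I$, and choose $\kappa=\kappa_{kj}$ with
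$$
\eta^{-1/3}\le\kappa\le2^m\eta^{-1/3}.
$$
Put $\Omega=2\pi\kappa/\varepsilon$ and $\ell=\kappa^{-1/2}$, and take an interval $[t_1,t_1+\ell]\subset I$ containing $t_*$. Fix a nonnegative $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$. We integrate the equation against
$$
\psi(t)=\ell^{-1}\chi\big((t-t_1)/\ell\big)e^{-i\Omega t}.
$$
Two integrations by parts give
$$
\Big|\int(\ddot g-q)\psi\,dt\Big|\le C\kappa^2\eta\le C\kappa^{-1}.
$$
Extend $r$ by its boundary values outside $I$. A shift of $t$ by $\pi/\Omega$ changes the sign of the exponential. Averaging the integral with its shifted version, we find
$$
\Big|\int r\psi\,dt\Big|\le C\big(\kappa^{-1/8}+(\kappa\ell)^{-1}\big)\le C\kappa^{-1/8}.
$$
Replacing $p_h(t)$ by $p_h(t_*)$ in $\int d_hp_h\psi\,dt$ produces an error $O(\ell)$. Each frequency $\pm2\pi\kappa_{hj'}/\varepsilon$ other than $\Omega$ differs from $\Omega$ by at least $\Omega/2$, and the coefficients of $d_h$ are summable. One integration by parts therefore yields
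$$
\int d_h\psi\,dt=\frac{\delta_{hk}}{100}\,\kappa^{-1/16}+O(\kappa^{-1/2}),\qquad h=1,\dots,m,
$$
where $\delta_{hk}$ equals one for $h=k$ and zero otherwise. Collecting these estimates, we obtain $\kappa^{-1/16}|p_k(t_*)|\le C\kappa^{-1/8}$. Hence $|p_k(t_*)|\le C\kappa^{-1/16}\le C\eta^{1/48}$. \hfill$\square$

\end{document}
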